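# A short proof of the sum rule for the $G$-subdifferential and the limiting Fréchet subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ioffe's sum rule for lower semicontinuous functions satisfying the linear metric qualification condition. It covers the approximate $G$-subdifferential on every Banach space and the limiting Fréchet subdifferential on Asplund spaces. We also prove that the $G$-subdifferential is a tight, geometrically consistent subdifferential trusted on all Banach spaces. (One clause in the original definition of geometric consistence can fail at points of discontinuity and has to be corrected.) The proof describes both subdifferentials by local minima perturbed by seminorms. Nets of seminorms give the first and sequences give the second.

**Keywords.** Banach space, $G$-subdifferential, limiting subdifferential, sum rule, metric qualification condition, trustworthiness.

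**Mathematics Subject Classification.** 49J52, 49J53.

## 1 Introduction

The theory developed by Ioffe in [13] culminates in the following result (Theorems 10.12, 10.13 and 9.10(b) there). The terms are recalled in §2.

**Theorem 1.1.**

(a) *On the class of lower semicontinuous functions, $\partial_G$ is a tight, geometrically consistent subdifferential which is trusted on every Banach space.*

(b) *Let $f_1,\dots,f_k$ be functions on a Banach space $X$, finite at $\bar x$ and lower semicontinuous near it. Suppose they satisfy the linear metric qualification condition at $\bar x$, as is the case if all but one are Lipschitz near $\bar x$. Then*
$$\partial_G(f_1+\dots+f_k)(\bar x)\subset\partial_Gf_1(\bar x)+\dots+\partial_Gf_k(\bar x).$$

(c) *If in (b) the space $X$ is Asplund, the same inclusion holds for $\partial_{LF}$.*

Geometric consistence is understood here with one necessary correction, explained in Remark 4.5.

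The proof in [13] passes through fuzzy minimization principles, weak fuzzy calculus, approximate projection theorems, metric modifications, distance homotonicity, smooth variational principles and separable reduction. We replace this chain by two ideas.

The first is to measure the error in the subgradient inequality by a seminorm. The resulting description applies directly to lower semicontinuous functions on any Banach space. It makes the axioms and tightness almost immediate, and it reduces the sum rule to the Lipschitz case.

The second is to decouple a Lipschitz sum along the range of a compact operator defined on $\ell_2$, where minima exist by weak compactness. One such minimization proves the Lipschitz sum rule and also identifies our description with Ioffe's definition.

Thus (a) and (b) need only basic functional analysis and one application of Ekeland's principle. For (c) we quote three classical facts of Banach space theory, and we give a short proof of the separable reduction that [13] takes from the literature. No result of nonconvex subdifferential calculus is assumed.

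Part 1 (§§2–5) contains what is common to the two subdifferentials. Part 2 (§§6–7) treats each in turn. Earlier work is discussed in §8.

**Notation.** Spaces are real Banach spaces, and products carry the sum norm. Functions take values in $(-\infty,\infty]$. We write $d_S$ and $\mathrm{Ind}_S$ for the distance function and the indicator of $S$. All assertions are local, so a function which is lower semicontinuous (l.s.c.) near a point may be assumed l.s.c. everywhere.

# Part 1 General theory

## 2 Basic definitions

We first recall the definitions of [13]. A *subdifferential* assigns sets $\partial f(x)\subset X^*$ subject to the following rules.

- (S1) $\partial f(x)=\emptyset$ if $f(x)=\infty$.
- (S2) $\partial f(x)$ depends only on the values of $f$ near $x$.
- (S3) For convex $f$ it is the subdifferential of convex analysis.
- (S4) $0\in\partial f(x)$ at a finite local minimum.
- (S5a) If $f(x)=\lambda g(Ax+b)+\langle\ell,x\rangle+\alpha$, with $\lambda>0$ and $A$ a bounded linear surjection, then $\partial f(x)=\lambda A^*\partial g(Ax+b)+\ell$.
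- (S5b) If $f(x,y)=f_1(x)+f_2(y)$, then $\partial f(x,y)\subset\partial f_1(x)\times\partial f_2(y)$.
- (S6) If $f$ is $r$-Lipschitz near $x$, then $\|x^*\|\le r$ for all $x^*\in\partial f(x)$.

It is *tight* if, given $x^*\in\partial f(x)$, $\varepsilon>0$ and a finite dimensional subspace $L$, there is a $w$ with $\|w-x\|<\varepsilon$ and $|f(w)-f(x)|<\varepsilon$ such that zero is a local minimizer on $L$ of $h\mapsto f(w+h)-\langle x^*,h\rangle+\varepsilon\|h\|$.

It is *trusted* on $X$ if the following holds. Whenever $f$ is l.s.c., $g$ is Lipschitz and $f+g$ has a finite local minimum at $\bar x$, there are $x^*\in\partial f(x)$ and $u^*\in\partial g(u)$ with $\|x-\bar x\|$, $\|u-\bar x\|$, $|f(x)-f(\bar x)|$ and $\|x^*+u^*\|$ arbitrarily small.

Put $N(S,x)=\partial\,\mathrm{Ind}_S(x)$. The subdifferential is *geometrically consistent* if:

- (G1) $\gamma\le0$ whenever $(x^*,\gamma)\in N(\operatorname{epi}f,(x,\alpha))$;
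- (G2) for $f$ Lipschitz near $x$, $(x^*,0)\in N(\operatorname{epi}f,(x,f(x)))$ if and only if $x^*=0$;
- (G3) $x^*\in\partial f(x)$ if and only if $(x^*,-1)\in N(\operatorname{epi}f,(x,f(x)))$.

The *linear metric qualification condition* for $f=f_1+\dots+f_k$ at $\bar x$ requires a $\kappa>0$ such that
$$d_{\operatorname{epi}f}\Big(u,\sum\alpha_i\Big)\le\kappa\sum d_{\operatorname{epi}f_i}(u,\alpha_i)\tag{2.1}$$
for all $(u,\alpha_1,\dots,\alpha_k)$ near $(\bar x,f_1(\bar x),\dots,f_k(\bar x))$.

The next two definitions provide our tool.

**Definition 2.1.** Let $p$ be a continuous seminorm. We call $x^*$ a *$p$-subgradient* of $f$ at $w$ if $f(w)$ is finite and
$$f(w+h)\ge f(w)+\langle x^*,h\rangle-p(h)\quad\text{for all }h\text{ near }0.\tag{2.2}$$
A net $(p_\nu)$ of seminorms is *null* if $p_\nu\le K\|\cdot\|$ for some constant $K$ and $p_\nu(h)\to0$ for every $h$.

A null net is equi-Lipschitz, so it tends to zero uniformly on compact sets.

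**Definition 2.2.** Let $f(x)$ be finite. We write $x^*\in D_{\rm net}f(x)$ if there is a net $(w_\nu,p_\nu)$ such that $w_\nu\to x$, $f(w_\nu)\to f(x)$, $(p_\nu)$ is null, and $x^*$ is a $p_\nu$-subgradient of $f$ at $w_\nu$. Such a net *represents* $x^*$. Allowing only sequences, we get $D_{\rm seq}f(x)$. Both sets are empty if $f(x)=\infty$.

In Part 1, $D$ stands for either $D_{\rm net}$ or $D_{\rm seq}$, and $N(S,x)=D\,\mathrm{Ind}_S(x)$. We pass to tails freely. We also assume that a representing net comes with numbers $\varepsilon_\nu\in(0,1)$ tending to zero; for nets, replace the index set $I$ by $I\times\mathbb N$.

## 3 The axioms and tightness

**Proposition 3.1.** *$D$ is a tight subdifferential on the class of l.s.c. functions.*

*Proof.* Properties (S1) and (S2) are clear. Taking $w_\nu=x$ and $p_\nu=0$ gives (S4) and one inclusion in (S3). Tightness holds because eventually $p_\nu\le\varepsilon\|\cdot\|$ on $L$.

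If $f$ is convex, (2.2) holds for all $h$, a local minimum of a convex function being global. Put $h=y-w_\nu$ and pass to the limit to get the other inclusion in (S3).

If $f$ is $r$-Lipschitz, (2.2) gives $\langle x^*,h\rangle\le r\|h\|+p_\nu(h)$ for all $h$, whence (S6).

For (S5b), observe that if $(u_\nu,v_\nu)\to(x,y)$ and $f_1(u_\nu)+f_2(v_\nu)\to f_1(x)+f_2(y)$, then each term converges, by lower semicontinuity. Now use the increments $(h,0)$ and $(0,h)$ in (2.2).

In (S5a), positive multiples, translations and affine terms are immediate, so let $f=g\circ A$. If $(v_\nu,q_\nu)$ represents $y^*\in Dg(Ax)$, the open mapping theorem gives $w_\nu\to x$ with $Aw_\nu=v_\nu$. Then $(w_\nu,q_\nu\circ A)$ represents $A^*y^*$.

Conversely, let $(w_\nu,p_\nu)$ represent $x^*\in Df(x)$. For $h\in\ker A$ we have $\langle x^*,h\rangle\le p_\nu(h)\to0$, so $x^*=A^*y^*$ for some $y^*$. The seminorms
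$$q_\nu(e)=\inf\{p_\nu(h)+\varepsilon_\nu\|h\|:Ah=e\}$$
form a null net, again by the open mapping theorem. If $q_\nu(e)<\varepsilon_\nu\delta$, the infimum may be restricted to $\|h\|<\delta$. Hence (2.2) gives $g(Aw_\nu+e)\ge g(Aw_\nu)+\langle y^*,e\rangle-q_\nu(e)$ for small $e$. Thus $y^*\in Dg(Ax)$. ∎

## 4 Sets and epigraphs

We now pass between functions, their epigraphs and distance functions. Throughout, $S$ is closed and $f$ is l.s.c.

**Lemma 4.1** (Exact penalization). *Let $p\le K\|\cdot\|$ and $\lambda>K+\|x^*\|$. If $x^*$ is a $p$-subgradient of $\mathrm{Ind}_S$ at $w$, then it is a $p$-subgradient of $\lambda d_S$ at $w$.*

*Proof.* For $y\in S$ near $w$ and any $h$,
$$\langle x^*,h\rangle-p(h)\le\langle x^*,y-w\rangle-p(y-w)+\lambda\|w+h-y\|\le\lambda\|w+h-y\|.$$
For small $h$, such points $y$ suffice to compute $d_S(w+h)$. ∎

**Proposition 4.2.** *$N(S,x)=\bigcup_{\lambda>0}\lambda Dd_S(x)$ for $x\in S$.*

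*Proof.* Lemma 4.1 gives "$\subset$". As $N(S,x)$ is a cone, it remains to show that it contains every $x^*\in Dd_S(x)$.

Fix a member $(w,p,\varepsilon)$ of a representing net. Choose $\delta\in(0,\varepsilon)$ such that (2.2) holds for $d_S$ when $\|h\|\le\delta$. Choose $s\in S$ with $\|w-s\|<d_S(w)+\varepsilon\delta$, and put $Q=\{y\in S:\|y-s\|\le\delta\}$. For $y\in Q$ we have $d_S(w+y-s)\le\|w-s\|$, so (2.2) gives
$$\psi(y):=p(y-s)-\langle x^*,y-s\rangle>-\varepsilon\delta.$$
By Ekeland's principle [6] there is a $v\in Q$ such that
$$\psi(v)+\varepsilon\|v-s\|\le\psi(s)=0,\qquad\psi(y)+\varepsilon\|y-v\|\ge\psi(v)\quad(y\in Q).$$
The first inequality gives $\|v-s\|<\delta$. So for $y\in S$ near $v$ the second gives
$$\langle x^*,y-v\rangle\le p(y-s)-p(v-s)+\varepsilon\|y-v\|\le p(y-v)+\varepsilon\|y-v\|.$$
Since $\|v-w\|\le d_S(w)+2\varepsilon$, the pairs $(v_\nu,p_\nu+\varepsilon_\nu\|\cdot\|)$ represent $x^*\in N(S,x)$. ∎

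**Proposition 4.3.** *$D$ is geometrically consistent.*

*Proof.* Let $((w_\nu,\beta_\nu),P_\nu)$ represent a normal $(x^*,\gamma)$ to $\operatorname{epi}f$. This means that
$$\langle x^*,h\rangle+\gamma t\le P_\nu(h,t)\quad\text{if $(h,t)$ is small and }(w_\nu+h,\beta_\nu+t)\in\operatorname{epi}f.\tag{4.1}$$
The increments $(0,t)$, $t>0$, give $\gamma\le P_\nu(0,1)\to0$, which is (G1). If $f$ is $r$-Lipschitz and $\gamma=0$, the increments $(h,r\|h\|)$ give $\langle x^*,h\rangle\le P_\nu(h,r\|h\|)\to0$. Together with (S4) this proves (G2).

We turn to (G3). If $x^*$ is a $p$-subgradient of $f$ at $w$, then directly from (2.2),
$$(x^*,-1)\text{ is a $P$-subgradient of }\mathrm{Ind}_{\operatorname{epi}f}\text{ at }(w,f(w)),\quad\text{where }P(h,t)=p(h).\tag{4.2}$$
This gives one implication.

For the other, let $\gamma=-1$ in (4.1) and drop the index. We may assume $\eta:=P(0,1)\le1/2$. Then $\beta=f(w)$, since otherwise $h=0$, $t<0$ would give $|t|\le\eta|t|$. Put
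$$q(h)=2P(h,0)+2\eta|\langle x^*,h\rangle|+\varepsilon\|h\|,\qquad t=\langle x^*,h\rangle-q(h).$$
For $h\ne0$,
$$P(h,t)\le P(h,0)+\eta|\langle x^*,h\rangle|+\eta q(h)<q(h)=\langle x^*,h\rangle-t.$$
By (4.1), $f(w+h)>f(w)+t$ for small $h\neq0$. So $x^*$ is a $q$-subgradient of $f$ at $w$, and the net $(q_\nu)$ is null. ∎

Combining the two propositions, we get:

**Corollary 4.4.** *$x^*\in Df(x)$ if and only if $(x^*,-1)\in\lambda Dd_{\operatorname{epi}f}(x,f(x))$ for some $\lambda>0$.*

**Remark 4.5.** Definition 2.10(c) of [13] also asks that $(x^*,-1)\in N(\operatorname{epi}f,(x,\alpha))$ imply $\alpha=f(x)$. This holds if $f$ is continuous at $x$, for $(x,\alpha)$ is then interior to $\operatorname{epi}f$ when $\alpha>f(x)$.

It is false for general l.s.c. functions. On $\mathbb R$, let $f(0)=0$ and $f=1$ elsewhere. With $P=0$, the points $(1/n,1)$ show that $(0,-1)\in N(\operatorname{epi}f,(0,1))$. By Corollary 6.3 below, this is the $G$-normal cone. So this clause must be restricted, and that is our only change to the statement in [13].

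## 5 Reduction of the sum rule to Lipschitz functions

**Proposition 5.1.** *Condition (2.1) holds if $f_2,\dots,f_k$ are $M$-Lipschitz near $\bar x$.*

*Proof.* Let $(u_i,\beta_i)\in\operatorname{epi}f_i$ with $u_i$ near $\bar x$. Then $\big(u_1,\sum\beta_i+M\sum\|u_i-u_1\|\big)\in\operatorname{epi}f$. The distance from this point to $(u,\sum\alpha_i)$ is at most $(1+kM)\sum(\|u-u_i\|+|\alpha_i-\beta_i|)$. Take the infimum. ∎

**Theorem 5.2.** *Suppose that $D(g_1+g_2)(z)\subset Dg_1(z)+Dg_2(z)$ for all Lipschitz functions on $X\times\mathbb R^k$. If l.s.c. functions $f_1,\dots,f_k$ on $X$ are finite at $\bar x$ and satisfy (2.1), then*
$$D(f_1+\dots+f_k)(\bar x)\subset Df_1(\bar x)+\dots+Df_k(\bar x).$$

*Proof.* Let $f=\sum f_i$, and let $(w_\nu,p_\nu)$ represent $x^*\in Df(\bar x)$. By lower semicontinuity, $f_i(w_\nu)\to f_i(\bar x)$ for each $i$. Hence
$$z_\nu:=(w_\nu,f_1(w_\nu),\dots,f_k(w_\nu))\to\bar z:=(\bar x,f_1(\bar x),\dots,f_k(\bar x)).$$
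By (4.2) and Lemma 4.1 there is a $\lambda>0$, independent of $\nu$, such that
$$\lambda d_{\operatorname{epi}f}(w_\nu+h,f(w_\nu)+t)\ge\langle x^*,h\rangle-t-p_\nu(h)\quad\text{for small }(h,t).$$
Put $g_i(u,\alpha_1,\dots,\alpha_k)=\lambda\kappa\,d_{\operatorname{epi}f_i}(u,\alpha_i)$ and $g=\sum g_i$. Then $g(z_\nu)=0$. By (2.1), for large $\nu$ and small increments,
$$g\big(z_\nu+(h,t_1,\dots,t_k)\big)\ge\langle x^*,h\rangle-\sum t_i-p_\nu(h).$$
Thus $(x^*,-1,\dots,-1)\in Dg(\bar z)\subset\sum Dg_i(\bar z)$.

By (S5a), the $i$th summand has only two possibly nonzero components, and they form a pair $(x_i^*,\gamma_i)\in\lambda\kappa Dd_{\operatorname{epi}f_i}(\bar x,f_i(\bar x))$. Comparing components gives $\gamma_i=-1$ and $\sum x_i^*=x^*$. By Corollary 4.4, $x_i^*\in Df_i(\bar x)$. ∎

# Part 2 Special theory

## 6 $G$-subdifferential

We recall Definitions 10.1 and 10.11 of [13]. Let $f$ be Lipschitz near $x$, and let $E\subset X$ be a separable subspace, which we may take closed. For $u$ near $x$ put
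$$f'(u;h)=\liminf_{r\downarrow0}\frac{f(u+rh)-f(u)}r,\qquad\partial^Ef(u)=\{u^*\in E^*:u^*\le f'(u;\cdot)\text{ on }E\}.$$
Let $\partial_L^Ef(x)$ be the set of weak\* limits of sequences $u_n^*\in\partial^Ef(u_n)$ with $u_n\to x$ in $X$. Balls in $E^*$ are weak\* compact and metrizable, so this set is weak\* compact. Define
$$\partial_Gf(x)=\{x^*\in X^*:x^*|_E\in\partial_L^Ef(x)\text{ for every separable }E\}.$$
For l.s.c. $f$, one puts $x^*\in\partial_Gf(x)$ if $(x^*,-1)\in\lambda\partial_Gd_{\operatorname{epi}f}(x,f(x))$ for some $\lambda>0$.

### 6.1 The Lipschitz case

**Proposition 6.1.** *If $f$ is $M$-Lipschitz near $x$, then $\partial_Gf(x)\subset D_{\rm net}f(x)$.*

*Proof.* Let $x^*\in\partial_Gf(x)$. Take a finite dimensional subspace $L$ and a small $\varepsilon\in(0,1)$. The definition, with $E=L$, gives a $w$ with $\|w-x\|<\varepsilon$ and $f'(w;h)\ge\langle x^*,h\rangle-\frac\varepsilon2\|h\|$ on $L$. The difference quotients are equi-Lipschitz in $h$ and the unit sphere of $L$ is compact. Therefore
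$$f(w+h)-f(w)-\langle x^*,h\rangle+\varepsilon\|h\|\ge0\quad\text{for small }h\in L.$$
The left side is Lipschitz with constant $K=M+\|x^*\|+1$. Comparing a small $h\in X$ with a nearest point of $L$, we see that $x^*$ is a $p$-subgradient of $f$ at $w$ for $p=\varepsilon\|\cdot\|+Kd_L$. As $L$ increases and $\varepsilon$ decreases to zero, these seminorms form a null net. ∎

**Theorem 6.2.** *If $f$ and $g$ are Lipschitz near $x$, then*
$$D_{\rm net}(f+g)(x)\subset\partial_Gf(x)+\partial_Gg(x).$$

*Proof.* Subtracting a linear functional from $g$, we may assume that the given element of the left side is $0$. Let $M>0$ be a Lipschitz constant of both functions near $x$.

Fix a closed separable subspace $E$ and a sequence $(e_j)$ dense in its unit ball. The operator
$$T:\ell_2\to E,\qquad Ts=\sum_{j\ge1}2^{-j}s_je_j,$$
is compact, has dense range and has norm at most one. Write $|\cdot|$ for the norm of $\ell_2$.

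Let $\varepsilon>0$ be small. By compactness of $T$, a net representing $0$ has a member $(w,p)$ with $\|w-x\|<\varepsilon$ and $p(Tt)\le\varepsilon|t|$ for all $t$. So for some $\delta\in(0,\varepsilon)$,
$$(f+g)(w+Tt)\ge(f+g)(w)-\varepsilon|t|\quad\text{if }|t|\le\delta.\tag{6.1}$$
For $\tau>0$ consider
$$\Phi(s,t)=f(w+Ts)+g(w+Tt)+\frac{M^2|s-t|^2+\varepsilon^2|t|^2}\tau,\qquad|s|,|t|\le\delta.$$
As $T$ is compact, $\Phi$ is weakly sequentially l.s.c. Hence it attains its minimum at some $(s,t)$.

Put $a=M|s-t|$ and $b=\varepsilon|t|$. From $\Phi(s,t)\le\Phi(0,0)$, the Lipschitz property of $f$ and (6.1) we get $a^2+b^2\le\tau(a+b)$. Therefore
$$\max\{a,b\}\le2\tau.$$
Fix $\tau$ so small that this forces $|s|,|t|<\delta$. Put $u=w+Ts$ and $v=w+Tt$. Varying $s$ and $t$ separately, we obtain
$$f'(u;T\sigma)\ge\langle\xi,\sigma\rangle,\qquad g'(v;T\sigma)\ge\langle\zeta,\sigma\rangle\qquad(\sigma\in\ell_2),$$
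where $\xi=-2M^2(s-t)/\tau$ and $\zeta=-\xi-2\varepsilon^2t/\tau$.

In particular $|\langle\xi,\sigma\rangle|\le M\|T\sigma\|$, so $\xi=T^*u^*$ for some $u^*\in E^*$ with $\|u^*\|\le M$. Since $T$ has dense range and $f'(u;\cdot)$ is Lipschitz, $u^*\in\partial^Ef(u)$. Likewise $\zeta=T^*v^*$ with $v^*\in\partial^Eg(v)$ and $\|v^*\|\le M$. Moreover,
$$|T^*(u^*+v^*)|=2\varepsilon b/\tau\le4\varepsilon,\qquad\|u-x\|,\ \|v-x\|<2\varepsilon.$$

Let $\varepsilon\to0$ along a sequence for which $u^*$ and $v^*$ weak\* converge. The limits sum to zero, because $T^*$ is injective. By the Hahn–Banach theorem, the weak\* compact set
$$C_E=\{y^*\in X^*:\|y^*\|\le M,\ \ y^*|_E\in\partial_L^Ef(x),\ \ -y^*|_E\in\partial_L^Eg(x)\}$$
is nonempty. These sets decrease as $E$ increases, so they have a common point $y^*$. Then $y^*\in\partial_Gf(x)$ and $-y^*\in\partial_Gg(x)$. ∎

### 6.2 The general case

**Corollary 6.3.** *$\partial_Gf=D_{\rm net}f$ for every l.s.c. function $f$ on a Banach space.*

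*Proof.* For Lipschitz functions and the first definition of $\partial_G$, combine Proposition 6.1 with the case $g=0$ of Theorem 6.2. Apply this to $d_{\operatorname{epi}f}$ and use Corollary 4.4 to get the equality for the second definition. In particular, the two definitions agree where both apply. ∎

*Proof of Theorem 1.1(a), (b).* Theorem 6.2 and Corollary 6.3 verify the hypothesis of Theorem 5.2 for $D_{\rm net}=\partial_G$. Together with Proposition 5.1, this gives (b).

Propositions 3.1 and 4.3 give all of (a) except trustworthiness. If $f$ is l.s.c., $g$ is Lipschitz and $f+g$ has a finite local minimum at $\bar x$, then (S4) and (b) give $0\in\partial_Gf(\bar x)+\partial_Gg(\bar x)$. This is stronger than what is required. ∎

## 7 Limiting Fréchet subdifferential

We write $x^*\in\partial_Ff(x)$ if $x^*$ is an $\varepsilon\|\cdot\|$-subgradient of $f$ at $x$ for every $\varepsilon>0$. The set $\partial_{LF}f(x)$ consists of the weak\* limits of sequences $x_n^*\in\partial_Ff(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$.

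A space is *Asplund* if its separable subspaces have separable duals. Finite products of such spaces are Asplund. We use three classical facts.

- (A1) If $Z^*$ is separable, then $Z$ has an equivalent norm which is Fréchet differentiable off the origin [5, Ch. II].
- (A2) Let $Z^*$ be separable, let $F\not\equiv\infty$ be l.s.c. and bounded below on $Z$, and let $\eta>0$. Then $F+\varphi$ attains its minimum for some Fréchet differentiable $\varphi$ with $|\varphi|\le\eta$ and $\|\varphi'\|\le\eta$ everywhere [5, Ch. I].
- (A3) The dual ball of an Asplund space is weak\* sequentially compact [10].

**Lemma 7.1** (Separable reduction). *Let $U$ be a closed ball centered at the origin of a Banach space $X$. Let $f$ be bounded below on $U$ and finite at $0$, and let $C\subset X^*$ be nonempty and weak\* compact. There is a closed separable subspace $Y$ such that, for $u\in Y\cap\operatorname{int}U$,*
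$$C|_Y\cap\partial_F(f|_Y)(u)\ne\emptyset\quad\Longrightarrow\quad C\cap\partial_Ff(u)\ne\emptyset.$$

*Proof.* For a finite tuple $m=(m_1,\dots,m_j)$ of positive integers, $u\in U$ and $0\in A\subset U$, put
$$H_m(u,y,u^*)=f(y)-\langle u^*,y-u\rangle+\min_{n\le j}\Big(\frac{\|y-u\|}n+m_n\|y-u\|^2\Big),$$
$$\theta_m(u,A)=\max_{u^*\in C}\ \inf_{y\in A}H_m(u,y,u^*).$$
The maximum is attained by weak\* upper semicontinuity. The function $\theta_m(\cdot,A)$ is finite and Lipschitz on $U$.

For $r>\theta_m(u,U)$, the relatively open sets $\{u^*\in C:H_m(u,y,u^*)<r\}$, $y\in U$, cover $C$, so finitely many of them do. Using all rational such $r$, we get a countable set $A(m,u)\subset U$ containing $0$ with $\theta_m(u,A(m,u))=\theta_m(u,U)$.

Start with $Y_1=\{0\}$. Let $Y_{i+1}$ be the closed span of $Y_i$ and the sets $A(m,u)$, for all $m$ and all $u$ in a countable dense subset of $Y_i\cap U$. Let $Y$ be the closure of $\bigcup Y_i$. Then
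$$\theta_m(u,Y\cap U)=\theta_m(u,U)$$
on a dense subset of $Y\cap U$, hence on all of it.

Now let $u^*\in C$ and $u^*|_Y\in\partial_F(f|_Y)(u)$. As $f$ is bounded below on $U$, there are positive integers $m_1,m_2,\dots$ such that
$$f(y)-\langle u^*,y-u\rangle+\frac{\|y-u\|}n+m_n\|y-u\|^2\ge f(u)\tag{7.1}$$
for all $n$ and all $y\in Y\cap U$. Hence $\theta_m(u,U)\ge f(u)$ for $m=(m_1,\dots,m_j)$. That is, for each $j$ some element of $C$ satisfies (7.1) for all $n\le j$ and all $y\in U$. By compactness, one element of $C$ does so for all $n$. It belongs to $\partial_Ff(u)$. ∎

**Lemma 7.2.** *Let $X$ be Asplund, let $f$ be l.s.c., and let $x^*$ be a $p$-subgradient of $f$ at $w$. For every $\varepsilon>0$ there are $u$ and $u^*\in\partial_Ff(u)$ such that*
$$\|u-w\|<\varepsilon,\qquad|f(u)-f(w)|<\varepsilon,\qquad|\langle u^*-x^*,h\rangle|\le p(h)+\varepsilon\|h\|\quad(h\in X).$$

*Proof.* We may assume $w=0$, $x^*=0$ and $f(0)=0$. Choose a closed ball $U$ about $0$, of radius less than $\varepsilon$, on which $f\ge-p>-\varepsilon$. Let $C=\{u^*:u^*\le p+\varepsilon\|\cdot\|\}$ and take $Y$ from Lemma 7.1.

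Let $|\cdot|$ be a norm on $Y$ given by (A1), and let $K$ be a Lipschitz constant of $q=p+\frac\varepsilon2\|\cdot\|$ on $Y$ for this norm. On $Y\times Y$,
$$F(y,z):=f(y)+\mathrm{Ind}_U(y)+q(z)+n|y-z|^2\ge\frac\varepsilon2\|y\|-\frac{K^2}{4n}.$$
Take $\varphi$ from (A2) and let $(u,z)$ minimize $F+\varphi$. Then $f(u)\le F(u,z)\le2\eta$. So for large $n$ and small $\eta\le\varepsilon/4$ we have $u\in\operatorname{int}U$ and $|f(u)|<\varepsilon$.

Let $y^*$ be the derivative of $n|\cdot|^2$ at $u-z$. Minimality in each variable gives
$$v^*:=-y^*-\varphi_y'(u,z)\in\partial_F(f|_Y)(u),\qquad|\langle y^*-\varphi_z'(u,z),h\rangle|\le q(h)\quad(h\in Y).$$
Thus $v^*\le p+\varepsilon\|\cdot\|$ on $Y$, and $v^*\in C|_Y$ by the Hahn–Banach theorem. Apply Lemma 7.1. ∎

*Proof of Theorem 1.1(c).* We first show that $\partial_{LF}f=D_{\rm seq}f$ for l.s.c. functions on Asplund spaces. If $x_n^*\in\partial_Ff(x_n)$ weak\* converge to $x^*$, they are bounded, and $x^*$ is a $p_n$-subgradient at $x_n$ for the null sequence
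$$p_n(h)=|\langle x_n^*-x^*,h\rangle|+\|h\|/n.$$
This gives "$\subset$". Lemma 7.2 with $\varepsilon=1/n$ gives "$\supset$".

By Theorem 5.2 it remains to treat two $M$-Lipschitz functions $f,g$ on an Asplund space. Let $(w_n,p_n)$ represent $x^*\in D_{\rm seq}(f+g)(x)$. Then $(0,x^*)$ is a $P_n$-subgradient of $(y,z)\mapsto f(y)+g(z)$ at $(w_n,w_n)$, where
$$P_n(h,e)=M\|h-e\|+p_n(e).$$
Apply Lemma 7.2 with $\varepsilon=1/n$ and take $e=h$. We get $u_n,v_n\to x$, $u_n^*\in\partial_Ff(u_n)$ and $v_n^*\in\partial_Fg(v_n)$ with
$$|\langle u_n^*+v_n^*-x^*,h\rangle|\le p_n(h)+2\|h\|/n\to0\quad\text{for every }h.$$
Since $\|u_n^*\|\le M$, (A3) gives a subsequence weak\* converging to some $u^*$. Then $u^*\in\partial_{LF}f(x)$ and $x^*-u^*\in\partial_{LF}g(x)$. ∎

## 8 Comments

**1.** Theorem 1.1 is Ioffe's, and only the proof is offered as new. The $G$-subdifferential and the metric qualification condition go back to [11], and tightness to [12]. Related sum rules are due to Jourani and Thibault [15] and, in Asplund spaces, to Mordukhovich and Shao [16]. Book accounts are [14, 17].

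**2.** Several ingredients are borrowed.

- Exact penalization by a distance function is Clarke's [3].
- The penalty $\varepsilon\|\cdot\|+Kd_L$ is standard for approximate subdifferentials of Lipschitz functions; see [11] and [13, Lemma 10.7].
- The bound in Definition 2.1 plays the role of the norm control on subgradients in Borwein and Ioffe [1].
- The use of Ekeland's principle to move onto a set is familiar from [11, 18] and [13, Theorem 4.4].
- Quadratic decoupling, and the passage to $X\times\mathbb R^k$ in Theorem 5.2, both appear in [13].
- Operators from $\ell_2$ with dense range are the classical source of Gâteaux smooth norms on separable spaces [5]. Smoothness along a subspace was exploited by Borwein, Treiman and Zhu [2].

I have not found Definition 2.2, or the resulting descriptions of $\partial_G$ and $\partial_{LF}$ for l.s.c. functions, in the literature. The same applies to the use in Theorem 6.2 of a compact operator in place of a smooth variational principle.

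**3.** Lemma 7.2 is a form of Fabian's theorem [7], and its separable part is the usual argument. Separable reduction of Fréchet subdifferentiability is due to Fabian and Zhivkov [9]. Their proof and later ones such as [8] first translate subdifferentiability into a condition in the primal space. Cúth and Fabian [4] avoid the translation by means of a structure theorem for Asplund spaces, and obtain more than is needed here. Lemma 7.1 uses the customary countable closing-off construction, but weak\* compactness of $C$ replaces both the translation and the structure theorem.

## Bibliography

[1] J. M. Borwein and A. D. Ioffe, Proximal analysis in smooth spaces, *Set-Valued Anal.* 4 (1996), 1–24.

[2] J. M. Borwein, J. S. Treiman and Q. J. Zhu, Partially smooth variational principles and applications, *Nonlinear Anal.* 35 (1999), 1031–1059.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

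[4] M. Cúth and M. Fabian, Separable reduction of Fréchet subdifferentiability in Asplund spaces, arXiv:1505.07604.

[5] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[6] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.

[7] M. Fabian, Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss, *Acta Univ. Carolin. Math. Phys.* 30 (1989), 51–56.

[8] M. Fabian and A. D. Ioffe, Separable reduction in the theory of Fréchet subdifferentials, *Set-Valued Var. Anal.* 21 (2013), 661–671.

[9] M. Fabian and N. V. Zhivkov, A characterization of Asplund spaces with the help of local $\varepsilon$-supports of Ekeland and Lebourg, *C. R. Acad. Bulgare Sci.* 38 (1985), 671–674.

[10] J. Hagler and W. B. Johnson, On Banach spaces whose dual balls are not weak\* sequentially compact, *Israel J. Math.* 28 (1977), 325–330.

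[11] A. D. Ioffe, Approximate subdifferentials and applications 3: the metric theory, *Mathematika* 36 (1989), 1–38.

[12] A. D. Ioffe, Variational analysis and mathematical economics 1: Subdifferential calculus and the second theorem of welfare economics, *Adv. Math. Econ.* 12 (2009), 71–95.

[13] A. D. Ioffe, On the theory of subdifferentials, *Adv. Nonlinear Anal.* 1 (2012), 47–120.

[14] A. D. Ioffe, *Variational Analysis of Regular Mappings*, Springer, 2017.

[15] A. Jourani and L. Thibault, Extensions of subdifferential calculus rules in Banach spaces, *Canad. J. Math.* 48 (1996), 834–848.

[16] B. S. Mordukhovich and Y. Shao, Nonsmooth sequential analysis in Asplund spaces, *Trans. Amer. Math. Soc.* 348 (1996), 1235–1280.

[17] J.-P. Penot, *Calculus Without Derivatives*, Springer, 2013.

[18] L. Thibault, On subdifferentials of optimal value functions, *SIAM J. Control Optim.* 29 (1991), 1019–1036.
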